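# ON THE CONVERGENCE AND GENERALIZATION OF WEIGHT-SHARING: TWO DIRECT PROOFS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alternating successive convex approximation (ASCA) minimizes a non-convex function by approximately solving a Bregman-regularized problem on one random block at a time. Khodak et al. (2019) showed that its expected projected stationarity is at most $8\beta b(F/T+\varepsilon)$. We prove this theorem, with the same hypotheses and constant, by summing one chain of three inequalities. The proof compares all block updates to a single point of the product space. It needs no three-point identity, no imported theorem on proximal operators, and no reduction to the single-block case. We show that the constant 8 is optimal, and that changing the comparison point extends ASCA's Bregman stationarity guarantee from one block to many. We also derive the accompanying bilevel generalization bound, with smaller constants, from one use of Hoeffding's inequality.

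## 1 INTRODUCTION

Architecture search with weight-sharing optimizes model weights and architecture parameters together, although the two usually lie in different geometries. Khodak et al. (2019), hereafter KLBT, proposed ASCA for such problems. Their main optimization theorem (Theorem 3.2) reduces finding a stationary point to solving regularized subproblems on individual blocks. A second theorem (Theorem 4.1) bounds the excess risk of choosing an architecture on validation data. We ask how little is needed to prove each.

*1. Must the analysis of a multi-block method pass through the single-block case?* KLBT derive a single-block descent lemma from general facts about proximal operators. They then define an operator and a stationarity measure for each block, and prove that these reassemble into the global ones. We avoid this construction. A block solver competes with every feasible point, so it competes with the corresponding coordinates of any point in the product space. We choose the point that appears in the definition of stationarity, and we use its optimality once, after summing over blocks. This proof is our main contribution.

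*2. Must the selected hypothesis and its comparator be controlled separately?* KLBT split the excess risk into four terms, using a uniform convergence theorem for one and a separate concentration bound for another. Concentrating the difference of the two losses does both jobs at once.

**Related Work:** The closest argument, and the only earlier proof of the ASCA theorem that we know, is KLBT's own, which builds on Agarwal et al. (2019). We keep its plan of telescoping a descent inequality and its idea of evaluating the surrogate at a proximal gradient point. The first-order condition we use is standard and appears in the proof of Lemma 1 of Ghadimi et al. (2016). Adding block models into one global model is familiar from Richtárik and Takáč (2014, Lemma 2). Gao et al. (2020) analyze randomized Bregman coordinate descent, but for exact linearized steps and a one-sided divergence. For one block, the proximal descent step and Lemma 4.2 of Fatkhullin and He (2024) give a similar bound by way of two envelope functions, with constant 12 and stationarity parameter $1/(6\beta)$. Bregman stationarity comes from Zhang and He (2018), and Li et al. (2021) bound it for a different algorithm, block-stochastic mirror descent. Finally, working with loss differences is a standard device in hold-out selection; see Blanchard and Massart (2006).

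## 2 THE MULTI-BLOCK OPTIMIZATION PROBLEM

This section fixes the setting, algorithm, and stationarity measures, all of which are those of KLBT.

**Geometry and Smoothness:** Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_b$, where each $\mathcal X_i$ is a convex subset of a finite-dimensional space with norm $\|\cdot\|_{(i)}$. Each block has a differentiable distance-generating function $\omega_i$ that is 1-strongly-convex, meaning that

$$D_i(u\|v):=\omega_i(u)-\omega_i(v)-\langle\nabla\omega_i(v),u-v\rangle\ \ge\ \tfrac12\|u-v\|_{(i)}^2 .$$

On the product space put $\omega(x)=\sum_i\omega_i(x_i)$, $D(u\|x)=\sum_iD_i(u_i\|x_i)$, and $\|x\|^2=\sum_i\|x_i\|_{(i)}^2$. Adding the definitions of the two divergences gives

$$S(u,x):=D(u\|x)+D(x\|u)=\langle\nabla\omega(u)-\nabla\omega(x),u-x\rangle\ \ge\ \|u-x\|^2. \tag{1}$$

The objective $f:\mathcal X\to\mathbb R$ is bounded below and $\beta$-strongly-smooth on each block: for all $i\in[b]$, $x\in\mathcal X$, and $u\in\mathcal X_i$,

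$$f(u,x_{-i})\le f(x)+\langle\nabla_if(x),u-x_i\rangle+\tfrac\beta2\|u-x_i\|_{(i)}^2. \tag{2}$$

Here $(u,x_{-i})$ is $x$ with its $i$th block replaced by $u$.

---

**Algorithm 1:** ASCA (Khodak et al., 2019).

**Input:** $x^{(1)}\in\mathcal X$, number of steps $T$, tolerance $\varepsilon>0$.

**for** $t=1,\dots,T$ **do**

> Draw $i$ uniformly from $[b]$ and let $\hat f(u)=f(u,x^{(t)}_{-i})+2\beta D_i(u\|x_i^{(t)})$.
>
> Find $\hat x\in\mathcal X_i$ with $\mathbb E\hat f(\hat x)\le\inf_{\mathcal X_i}\hat f+\varepsilon$, conditionally on $i$ and the past.
>
> Set $x^{(t+1)}=(\hat x,x^{(t)}_{-i})$.

**Output:** $\bar x$, drawn uniformly from $x^{(1)},\dots,x^{(T)}$.

---

**Stationarity Measures:** For $\lambda>0$, the proximal gradient point of $x$ is

$$p=\arg\min_{u\in\mathcal X}\ \langle\nabla f(x),u\rangle+\tfrac1\lambda D(u\|x). \tag{3}$$

The *projected gradient* is $\mathcal G_\lambda(x)=(x-p)/\lambda$, and the *projected stationarity* is $\Delta_\lambda(x)=S(p,x)/\lambda^2$. As in KLBT, the minimizers that define stationarity measures are taken to exist.

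## 3 CONVERGENCE FROM A SINGLE COMPARISON POINT

We now prove the main theorem using only the definitions above. Write $F=f(x^{(1)})-\inf_{\mathcal X}f$, and let $\mathbb E_t$ denote expectation conditional on everything before iteration $t$.

**Theorem 3.1** (KLBT, Theorem 3.2). *The output of Algorithm 1 satisfies*

$$\mathbb E\|\mathcal G_{\frac1{4\beta}}(\bar x)\|^2\ \le\ \mathbb E\Delta_{\frac1{4\beta}}(\bar x)\ \le\ 8\beta b\left(\frac FT+\varepsilon\right).$$

*Proof.* The first inequality follows from (1). For the second, let $x=x^{(t)}$ and let $p$ be the point (3) with $\lambda=\frac1{4\beta}$. Then

$$
\begin{aligned}
b\left(\mathbb E_tf(x^{(t+1)})-f(x)-\varepsilon\right)
&\overset{\text{(a)}}\le\sum_{i=1}^b\Big(f(p_i,x_{-i})-f(x)+2\beta D_i(p_i\|x_i)\Big)\\
&\overset{\text{(b)}}\le\langle\nabla f(x),p-x\rangle+2\beta S(p,x)\\
&\overset{\text{(c)}}\le-2\beta S(p,x)\ =\ -\tfrac1{8\beta}\Delta_{\frac1{4\beta}}(x).
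\end{aligned}\tag{4}
$$

(a) If block $i$ is drawn, then $f(x^{(t+1)})\le\hat f(\hat x)$, whose mean is at most $\hat f(p_i)+\varepsilon$. Each block has probability $1/b$.

(b) Apply (2) and bound its last term by $2\beta D_i(x_i\|p_i)$.

(c) Since $p$ minimizes (3), the derivative of that objective at $p$ in the direction $x-p$ is non-negative. By (1), this derivative is $\langle\nabla f(x),x-p\rangle-4\beta S(p,x)$.

Taking expectations in (4) and summing over $t$ gives

$$\frac1{8\beta}\sum_{t=1}^T\mathbb E\Delta_{\frac1{4\beta}}(x^{(t)})\le b\left(f(x^{(1)})-\mathbb Ef(x^{(T+1)})+T\varepsilon\right)\le b(F+T\varepsilon).$$

Multiply by $8\beta/T$. $\square$

**What the Proof Removes:** KLBT's argument has three layers.

1. Their Lemma A.1, Theorem A.1, Lemma A.2, and Corollary A.1 develop proximal inequalities from the three-point identity and a theorem of Beck (2017). We need none of these. The symmetrized divergence is already an inner product of gradients, so the single derivative in (c) suffices.
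2. Their Lemmas A.3 and A.4 establish descent on one block and then convergence for an abstract family of blockwise measures. The chain (4) and its sum replace both.
3. The proof of their Theorem A.3 introduces $b$ proximal gradient operators and $b$ stationarity measures, and proves a decomposition identity for each family. This layer has no counterpart here, because we only use that $p_i\in\mathcal X_i$.

**The Benefit of a Single Comparison Point:** Steps (a) and (b) hold for every $p\in\mathcal X$, so we may also compare to points that cannot be computed block by block. One such point is the full proximal point, which defines the *Bregman stationarity* $\Gamma_\lambda$:

$$q=\arg\min_{u\in\mathcal X}\ f(u)+\tfrac1\lambda D(u\|x),\qquad\Gamma_\lambda(x)=S(q,x)/\lambda^2.$$

KLBT bound this measure only when $b=1$. The first part of the next theorem allows any $b$ for smooth objectives. The second recovers their non-smooth single-block result (Theorem A.2, case 2).

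**Theorem 3.2.** *Suppose $f+\gamma\omega$ is convex on $\mathcal X$ for some $\gamma>0$.*

1. *If $f$ is differentiable and satisfies (2), then $\mathbb E\Gamma_{\frac1{2\gamma+4\beta}}(\bar x)\le4(\gamma+2\beta)\,b\left(\frac FT+\varepsilon\right)$.*
2. *If $b=1$ and Algorithm 1 is run with $\gamma$ in place of $\beta$, then $\mathbb E\Gamma_{\frac1{4\gamma}}(\bar x)\le8\gamma\left(\frac FT+\varepsilon\right)$, with no smoothness assumption on $f$.*

Although the estimate in (b) may look wasteful, the resulting constant cannot be improved.

**Proposition 3.1.** *For every $b$ and $\beta$, the bound on $\mathbb E\Delta_{\frac1{4\beta}}(\bar x)$ in Theorem 3.1 fails on some instance if 8 is replaced by a smaller constant.*

Both statements are proved in Appendix A.

## 4 GENERALIZATION FROM A SINGLE UNION BOUND

We turn to the bilevel problem. Let $H=\{h_w^{(c)}:w\in\mathcal W,\ c\in\mathcal C\}$ be a class of predictors. Draw a training sample $\mathcal T$ and an independent validation sample $V$ of size $m$, both i.i.d. from $\mathcal D$. Write $\ell_{\mathcal D}$ and $\ell_V$ for the population and validation risks. Given a training objective $\mathcal L_{\mathcal T}$, a bilevel solution is

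$$\hat h\in\arg\min_{h\in K}\ell_V(h),\qquad K=\Big\{h_w^{(c)}:c\in\mathcal C,\ w\in\arg\min_{w'\in\mathcal W}\mathcal L_{\mathcal T}(w',c)\Big\}.$$

The *version entropy* $\Lambda(r)$ is the logarithm of the least number of $L^\infty$-balls of radius $r$ that cover $K$. It depends on $\mathcal T$ but not on $V$. The following is implied by KLBT's Assumption 4.1.

**Assumption 4.1.** *With probability at least $1-\delta$ over $\mathcal T$, some $h_0\in K$ satisfies $\ell_{\mathcal D}(h_0)\le\min_H\ell_{\mathcal D}+\varepsilon_{\rm exc}$.*

Our only tool is the inequality of Hoeffding (1963): the average of $m$ i.i.d. variables in $[-B,B]$ falls below its mean by more than $s>0$ with probability at most $e^{-ms^2/(2B^2)}$.

**Theorem 4.1.** *Let the loss $\ell$ take values in $[0,B]$ and be $L$-Lipschitz in the prediction. Under Assumption 4.1, with probability at least $1-2\delta$,*

$$\ell_{\mathcal D}(\hat h)\le\min_H\ell_{\mathcal D}+\varepsilon_{\rm exc}+\inf_{r>0}\left\{2Lr+B\sqrt{\frac2m\Big(\Lambda(r)+\log\frac1\delta\Big)}\right\}.$$

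*Proof.* Fix a training sample for which $h_0$ exists, and a radius $r$ with $\Lambda(r)<\infty$. Let $s$ be the second term in the braces, and fix a minimal $r$-cover of $K$. For each center $g$, apply Hoeffding's inequality to $\ell(g(x),y)-\ell(h_0(x),y)$. By a union bound, with probability at least $1-\delta$ every center satisfies

$$\ell_{\mathcal D}(g)-\ell_{\mathcal D}(h_0)\le\ell_V(g)-\ell_V(h_0)+s.$$

Choose a center within $r$ of $\hat h$. Replacing it by $\hat h$ changes each side by at most $Lr$, and $\ell_V(\hat h)\le\ell_V(h_0)$. Hence $\ell_{\mathcal D}(\hat h)-\ell_{\mathcal D}(h_0)\le2Lr+s$.

Now take radii along which this bound decreases to its infimum. The events that the bound is exceeded are increasing, so their union also has probability at most $\delta$. Assumption 4.1 accounts for the other $\delta$. $\square$

**Comparison with the Original Bound:** KLBT have $3r$, $3B/2$, and $1-3\delta$ where we have $2Lr$, $B$, and $1-2\delta$. Their bound therefore follows whenever $L\le3/2$, which includes the zero-one loss with the discrete metric on labels. If one covers the loss functions instead of the predictors, the same proof applies with $L=1$ to every loss in $[0,B]$.

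KLBT's statement mentions only a $B$-bounded loss, but their proof invokes a result (their Theorem B.1) for Lipschitz losses with values in $[0,B]$. Appendix B shows that their bound can fail if $L$ is unrestricted or if the range is $[-B,B]$.

## A OPTIMIZATION

This appendix proves the two supplementary results of Section 3. Neither is needed for Theorem 3.1.

### A.1 BREGMAN STATIONARITY

*Proof of Theorem 3.2.* Let $x=x^{(t)}$, let $\lambda$ be the stationarity parameter of the part being proved, and put $\kappa=\frac1\lambda-\gamma$. The function $\varphi=f+\gamma D(\cdot\|x)$ is convex, $\varphi(x)=f(x)$, and $q$ minimizes $\varphi+\kappa D(\cdot\|x)$. Comparing $q$ with $q+s(x-q)$ for $s\in(0,1]$ gives

$$0\le s\big(\varphi(x)-\varphi(q)\big)+\kappa\big(D(q+s(x-q)\|x)-D(q\|x)\big).$$

Divide by $s$, let $s\to0$, and use (1) to obtain

$$\varphi(q)-f(x)\le-\kappa S(q,x). \tag{5}$$

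In part 1, $\kappa=\gamma+4\beta$. Since $\nabla\varphi(x)=\nabla f(x)$, convexity and (5) give $\langle\nabla f(x),q-x\rangle\le-\kappa S(q,x)$. Steps (a) and (b) of (4), with $q$ in place of $p$, then yield

$$b\left(\mathbb E_tf(x^{(t+1)})-f(x)-\varepsilon\right)\le-(\gamma+2\beta)S(q,x)=-\frac{\Gamma_\lambda(x)}{4(\gamma+2\beta)}.$$

In part 2, $\kappa=3\gamma$ and the surrogate is $\varphi+\gamma D(\cdot\|x)$. Evaluating it at $q$ and using (5) yields

$$\mathbb E_tf(x^{(t+1)})-f(x)-\varepsilon\le-3\gamma S(q,x)+\gamma D(q\|x)\le-2\gamma S(q,x)=-\frac{\Gamma_\lambda(x)}{8\gamma}.$$

In both cases, take expectations and sum over $t$ as before. $\square$

KLBT obtain part 2 from their Lemma A.2, which asserts $\lambda(f(x)-f(q))\ge S(q,x)$. That inequality can fail for non-convex $f$. On $[0,5]$, take $f(u)=-u^2/2$, $\omega(u)=u^2/2$, $\lambda=1/4$, and $x=3$. Then $q=4$, and the two sides are $7/8$ and $1$. The proof above shows that their conclusion is nevertheless correct. Their Theorem 3.2 uses the lemma only for linear functions, where it is valid.

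### A.2 OPTIMALITY OF THE CONSTANT

*Proof of Proposition 3.1.* Fix $\eta\in(0,1)$ and let $a=\log(1/\eta)$. On every block take $\mathcal X_i=[\eta,1]$ and $\omega_i(u)=u\log u$, so that $\omega_i''\ge1$. Let $f(u)=-4\beta a\sum_iu_i$, which is linear and so satisfies (2). Start at $x=(\eta,\dots,\eta)$.

The derivative of $D_i(u\|\eta)$ is $\log(u/\eta)\le a$. Thus both the objective (3) with $\lambda=\frac1{4\beta}$ and the ASCA surrogates are minimized by moving their coordinates to 1. In particular,

$$\Delta_{\frac1{4\beta}}(x)=16\beta^2b\,a(1-\eta).$$

Since $D_i(1\|\eta)=a-1+\eta$, a solver that stays at $\eta$ meets the tolerance

$$\varepsilon=4\beta a(1-\eta)-2\beta(a-1+\eta)>0.$$

With this solver, $\bar x=x$ for every $T$. Letting $T\to\infty$ and then $\eta\to0$ gives

$$\frac{\Delta_{\frac1{4\beta}}(\bar x)}{\beta b(F/T+\varepsilon)}\longrightarrow8.\qquad\square$$

## B GENERALIZATION

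The two examples here explain the conditions on the loss in Theorem 4.1. Both have $\varepsilon_{\rm exc}=0$ and $B=1$, so KLBT's displayed bound on the excess risk, at confidence $1-3\delta$, would be

$$\inf_{r>0}\left\{3r+\frac32\sqrt{\frac2m\Big(\Lambda(r)+\log\frac1\delta\Big)}\right\}. \tag{6}$$

**The Lipschitz Constant:** Let inputs be uniform on $[0,1]$, let all labels be 0, and take $\ell(y',y)=\min\{1,6|y'-y|\}$. For $c\in\{0,1\}$ and $w\in[0,1]^m$, put

$$h_w^{(c)}(x)=\tfrac c6\,\mathbf 1\big\{x\notin\{w_1,\dots,w_m\}\big\},$$

and let the training objective be constant. The optimal risk is 0 and $\Lambda(1/6)=0$. For $\delta=1/10$ and large $m$, (6) is therefore less than 1. However, taking $c=1$ and $w$ equal to the validation inputs always gives a bilevel solution of risk 1.

**The Range of the Loss:** Let the label be $+1$ with probability $3/4$ and $-1$ otherwise. Take the 1-Lipschitz loss $\ell(y',y)=-y'y\in[-1,1]$ and two configurations, which predict the constants $+1$ and $-1$. The second has excess risk 1. For $m=2k+1$, it is selected with probability at least

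$$\binom m{k+1}\frac{3^k}{4^m}\ \ge\ \frac{(3/4)^{m/2}}{\sqrt3\,(m+1)}.$$

Set $\delta=e^{-m/6}$. Since $\frac12\log\frac43<\frac16$, this probability exceeds $3\delta$ for large $m$. But $\Lambda\le\log2$, so (6) tends to $\sqrt3/2<1$. For losses in $[-B,B]$, a valid bound follows by shifting the loss and applying Theorem 4.1 with $2B$.
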